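\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Quantized Distributed Optimization Needs $\log M$ Bits per Iteration in the Worst Case When Only the Global Cost Is Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits a network of $M$ nodes must exchange to minimize a sum of smooth neighbour-coupled costs, when the sum is strongly convex with condition number $1/\gamma$ but the local costs need not be convex. The accelerated method with progressive quantization of Pu, Zeilinger and Jones spends $O(\log(M/\gamma))$ bits on each transmitted scalar in each iteration. We prove that the logarithm of the network size cannot be removed. For $M^{-c}\le\gamma\le 1/4$ and accuracy $\exp(-M^{c})\le\varepsilon\le c\gamma$, where $c$ is a small absolute constant, we construct quadratic problems on a complete bipartite graph for which every protocol, randomized or not, transmits on average $\Omega(\gamma^{-1/2}\log M\log(1/\varepsilon))$ bits per link. In this range, we deduce that the optimal number of iterations with $n$ bits per scalar, in the worst case over graphs, is $\Theta(\gamma^{-1/2}(1+n^{-1}\log M)\log(1/\varepsilon))$. Their method attains it if long messages are split over several iterations. The main step shows that, on suitably shared Gaussian data, an interactive protocol with $b$ bits per node can be simulated by $O(1+b/\log M)$ adaptive linear measurements of the sum of the data.
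\end{abstract}

\section{Introduction}

In distributed control and estimation, a global cost is often a sum of local terms, each depending on the variables of one node and its neighbours. When the links are digital, the designer has to choose a message length, and it matters whether this length must grow with the network.

Pu, Zeilinger and Jones \cite{pu} combine the inexact proximal-gradient methods of \cite{schmidt} with the progressive quantizer of \cite{thanou}. They require strong convexity of the global cost only, and obtain linear convergence with a fixed number $n$ of bits per transmitted scalar. Their conditions are met by $n=O(\log(M/\gamma))$, where $M$ is the number of nodes and $1/\gamma$ is the condition number. The term $\log M$ enters through a triangle inequality over the quantization errors, so one may suspect that a better analysis or a better code would remove it. Later work points in that direction. Finite-bit linear convergence holds for broad families of algorithms \cite{magnusson,michelusi}. On a star with well-conditioned convex local costs, the average message length in \cite{michelusi} does not depend on $M$. With a single worker, error compensation recovers the unquantized rate at a finite data-rate \cite{lin}.

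The known lower bounds do not decide the question. The requirement of $\log M$ bits in \cite{nedic} concerns one particular averaging scheme. The unconditional bounds of \cite{tsitsiklis,alistarh} are of the order of the description length of the solution per node, and gain nothing from ill-conditioning. Related bounds for regression and linear programming are given in \cite{ghadiri}. The bounds of \cite{nesterov,scaman} count iterations and do not restrict the message length. To our knowledge, no earlier bound shows that a logarithm of the network size must be paid again for every digit of accuracy.

We show that it must, for the problem class of \cite{pu} and for arbitrary protocols. The contributions are the following, where the first two hold for $M^{-c}\le\gamma\le1/4$ and $\exp(-M^c)\le\varepsilon\le c\gamma$:
\begin{itemize}
\item Lower bound on the number of bits: On a complete bipartite graph, unconstrained quadratic problems with scalar variables and non-convex local costs require $\Omega(\gamma^{-1/2}\log M\log(1/\varepsilon))$ bits per link on average. Shared randomness, vector quantization, variable-length codes and unlimited local computation are all allowed.
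\item Optimal number of iterations: For every $n$, we determine the worst-case number of iterations up to an absolute constant. The accelerated algorithm of \cite{pu} is optimal, and a linear rate that is uniform over all networks requires $n=\Omega(\log M)$.
\item Simulation of protocols by measurements: When a Gaussian vector is suitably split among $d$ players, and $d$ is at least a fixed power of the dimension, each linear measurement of that vector costs $\Omega(\log d)$ bits per player, and a protocol can do essentially nothing else.
\end{itemize}

Replacing an algorithm by a linear sketch is an idea from streaming \cite{lnw}. The closest results use Fourier analysis, as we do. One-way protocols over finite groups are treated in \cite{hosseini}, and streaming algorithms in \cite{jiang}, where a logarithmic saving in the number of measurements also appears. A logarithmic cost per player for testing sums is known for one-way protocols \cite{woodruff}. Here the data are real, the interaction is unrestricted, and the inputs are correlated by the promise that their sum is strongly convex. To handle this we use the Bernoulli decomposition of \cite{mineka}. We then need a lower bound for linear systems under linear measurements. It parallels the matrix-vector bounds of \cite{simchowitz,derezinski,shamir}, and we prove the version we need by the standard method of integration by parts for resolvents \cite{pastur}.

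\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The space $\mathbb{S}^m$ of symmetric $m\times m$ matrices carries the trace inner product and is identified with $\mathbb{R}^N$, $N=m(m+1)/2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown. The Fourier transform of a measure or density $\mu$ is $\hat\mu(u)=\int e^{\mathrm{i}\langle u,w\rangle}\mu(dw)$.

\subsection{Gaussian vectors and symmetric matrices}
If $g$ is a standard Gaussian vector and $F$ is Lipschitz, then
\begin{equation}\label{eq:gauss}
\Var F(g)\le\E\|\nabla F(g)\|^2,\qquad \E[\langle a,g\rangle F(g)]=\E[\partial_aF(g)] .
\end{equation}
These are the Poincar\'e inequality and integration by parts; see \cite{pastur}. For $g$ standard Gaussian on $\mathbb{S}^m$, the law of $G=\sqrt{2/m}\,g$ is invariant under orthogonal conjugation, and by \cite[Theorem II.11]{davidson}
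\begin{equation}\label{eq:edge}
\Pr(\|G\|\ge2+s)\le2e^{-ms^2/4},\qquad s>0 .
\end{equation}
A sum over any orthonormal basis of $\mathbb{S}^m$ satisfies
\begin{equation}\label{eq:basis}
\sum_AAXA=\tfrac12\big((\tr X)I+X\big),\qquad X\in\mathbb{S}^m .
\end{equation}
Finally, a $K$-Lipschitz scalar function $\varphi$ is $K$-Lipschitz on $\mathbb{S}^m$ in the Frobenius norm. Indeed, if $X$ and $X'$ have eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$, then $\|\varphi(X)-\varphi(X')\|_F^2=\sum_{i,j}(\varphi(\lambda_i)-\varphi(\lambda_j'))^2\langle u_i,u_j'\rangle^2$.

\subsection{Adaptive linear measurements}
An \emph{$r$-measurement algorithm} observes $r$ exact values $\langle a_1,g\rangle,\dots,\langle a_r,g\rangle$ of a standard Gaussian vector $g$ and then produces an output. Each $a_l$ may depend on the earlier answers and on an independent random seed. Given the seed and the answers so far, the component of $g$ orthogonal to the measured directions is standard Gaussian on that orthogonal complement. This follows by induction from the independence of orthogonal Gaussian components.

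\section{Lower bounds for distributed optimization with limited communication}

In this section, we fix the model and recall the upper bound of \cite{pu}. We then construct the hard problems and derive matching lower bounds.

\subsection{Distributed optimization problem and communication model}
The network is a connected undirected graph with $M$ nodes and link set $\mathcal{E}$. The set $\mathcal{N}_i$ consists of node $i$ and its neighbours. Node $i$ owns a scalar variable $x_i$.

\begin{problem}\label{pr:main}
\[
\min_x\ f(x)=\sum_{i=1}^Mf_i(x_{\mathcal{N}_i})\qquad\text{s.t.}\quad x_i\in\mathbb{C}_i,\quad i=1,\dots,M .
\]
\end{problem}

\begin{assumption}\label{as:class}
The cost $f$ is $\gamma$-strongly convex, with $0<\gamma\le1/4$. The gradients of $f$ and of every $f_i$ are $1$-Lipschitz. Each $\mathbb{C}_i$ is a closed interval containing $0$, possibly $\mathbb{R}$, and the minimizer $x^\star$ satisfies $f(0)-f(x^\star)\le1$.
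\end{assumption}

This is the class of \cite{pu} with scalar variables, a feasible start, and constants $L_{\max}\le L=1$.

In a \emph{protocol}, all nodes know the graph, $\gamma$, $\varepsilon$ and a common random seed. Node $i$ also knows $f_i$, as well as $\mathbb{C}_j$ and $\nabla f_j(0)$ for $j\in\mathcal{N}_i$, which the algorithms of \cite{pu} use. Nodes broadcast bits to their neighbours, and each broadcast bit is counted once. A bit may be any measurable function of what its sender knows and has heard. The next sender, and the decision to stop, are determined by the seed and the earlier bits, so that silence carries no information. At the end, node $i$ outputs $\hat x_i$. The protocol is \emph{$\varepsilon$-accurate} if $\Pr(\|\hat x-x^\star\|\le\varepsilon)\ge2/3$ for every problem on the given graph that satisfies Assumption~\ref{as:class}.

An \emph{$n$-bit algorithm} is a protocol with the schedule of \cite{pu}. Each iteration has two synchronous exchanges, in which node $i$ broadcasts $n$ and $n|\mathcal{N}_i|$ bits, respectively. These are the lengths of a quantized variable and a quantized local gradient, but the content is arbitrary. One iteration uses $n(2|\mathcal{E}|+2M)\le6n|\mathcal{E}|$ bits.

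\begin{proposition}[{\cite[Section III-D]{pu}, specialized}]\label{pr:upper}
Let Assumption~\ref{as:class} hold. Run Algorithm~4 of \cite{pu} with step size $1$, with $\kappa=1-\sqrt\gamma/4$, and with quantization intervals $C_\alpha\kappa^k$ and $C_\beta\kappa^k$. There are explicit constants $a_4,b_4\le C\gamma^{-1/2}$ and $a_5,a_6,b_5,b_6\le CM^2\gamma^{-3/2}$ such that, if
\[
a_4+\frac{a_5C_\alpha+a_6C_\beta}{2^{n+1}}\le\frac{C_\alpha}2,\qquad
b_4+\frac{b_5C_\alpha+b_6C_\beta}{2^{n+1}}\le\frac{C_\beta}2 ,
\]
then no quantizer saturates, and $\|x^k-x^\star\|\le C\kappa^k\big(\gamma^{-1/2}+M^2\gamma^{-3/2}(C_\alpha+C_\beta)2^{-n}\big)$ for $k\ge1$.
\end{proposition}

The step size $1/L=1$ is the one for which the underlying estimate of \cite{schmidt} is stated. The sizes of the constants follow from the formulas in \cite{pu} and from $\kappa-\sqrt{1-\sqrt\gamma}\ge\sqrt\gamma/4$. Taking $C_\alpha=C_\beta$ to be a large multiple of $\gamma^{-1/2}$ gives an $\varepsilon$-accurate $n_0$-bit algorithm with $k_0$ iterations, where
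\begin{equation}\label{eq:upper}
n_0=O\big(\log(M/\gamma)\big),\qquad k_0=O\big(\gamma^{-1/2}\log(1/(\gamma\varepsilon))\big) .
\end{equation}

\subsection{Qualitative description of the construction}
The graph has $m$ hubs and $d\gg m$ workers, and every hub is linked to every worker. The hubs have to solve a linear system whose random matrix is the sum of $d$ shares, one per worker. Each share is small. However, $d$ independent matrices of that size would add up to something much larger than the actual sum, so the shares nearly cancel. This is possible because the local costs need not be convex.

Suppose that the workers round one linear function of their shares and send the results. The $d$ rounding errors hide the sum unless each has size about $d^{-1/2}$, which takes $\frac12\log_2d$ bits per worker. We prove that no other use of the bits is more efficient. A transcript singles out a few directions in which the shares are known this finely, possibly only modulo a period. In all other directions the sum keeps its prior distribution. The protocol therefore acts as a measurement algorithm, and such an algorithm needs about $m\gamma^{-1/2}$ measurements for each digit of the solution.

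\subsection{Lower bound on the number of bits}
We first describe the shares. Let $\mu$ be the law $\mathsf{N}(0,I/(2N))$ on $\mathbb{R}^N$, conditioned on the unit ball. By Markov's inequality, its density is at most twice that of the unconditioned law. Let $g\sim\mathsf{N}(0,I)$ and $w_1,\dots,w_d\sim\mu$ be independent, and put
\begin{equation}\label{eq:Y}
Y=g+\sum_{j=1}^dw_j .
\end{equation}
In a \emph{$B$-bit board protocol}, $d$ players know $Y$ and a common seed, and player $j$ also knows $w_j$. They write a total of $B$ bits on a public board. The writer of each bit, and the final output, are determined by the seed, $Y$ and the current content of the board.

Three lemmas lead to the main result in Theorem~\ref{th:bits}. Lemma~\ref{le:sim} turns a board protocol into a measurement algorithm, and is the source of the factor $\log M$. Lemma~\ref{le:valid} embeds the shares in Problem~\ref{pr:main}. Lemma~\ref{le:meas} bounds the accuracy that measurements can give.

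\begin{lemma}\label{le:sim}
There is an absolute constant $H_0$ with the following property. Let $H\ge\max\{H_0,N,\log(4d)\}$ be an integer, let $d\ge H^{40}$, and suppose that
\begin{equation}\label{eq:r}
r:=\left\lceil\frac{2(B/d+2)}{\log_2(d/H^{20})}\right\rceil\le N .
\end{equation}
Then for every $B$-bit board protocol there is an $r$-measurement algorithm such that the two joint laws of $(g,\text{output})$ are within total variation distance $10/H$.
\end{lemma}

The proof is in Section~\ref{ap:sim}.

\begin{remark}
If $H=d^{o(1)}$, then (\ref{eq:r}) charges $(\frac12-o(1))\log_2d$ bits per player for each measurement. Rounding achieves the same leading term. For $\|a\|=1$ and $0<\delta\le1$, independent unbiased rounding of the numbers $\langle a,w_j\rangle$ to a grid of step $\delta/\sqrt d$ determines $\langle a,g\rangle$ with root mean square error at most $\delta$. It uses $\frac12\log_2d+\log_2(1/\delta)+O(1)$ bits per player.
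\end{remark}

We now define the hard problems. Set
\[
m=\lfloor M^{1/100}\rfloor,\qquad d=M-m,\qquad s=\frac{4\gamma}{1-3\gamma},\qquad z=2+2s,\qquad \Lambda=4+3s .
\]
Then $4\gamma\le s\le16\gamma\le4$ and $s/\Lambda=\gamma$. Take (\ref{eq:Y}) in $\mathbb{S}^m$, fix a unit vector $b\in\mathbb{R}^m$, and put
\[
G=\sqrt{2/m}\;g,\qquad G_j=\sqrt{2/m}\,(Y/d-w_j),\qquad\text{so that}\quad\sum_jG_j=G .
\]
Let $x_{\mathcal{H}}\in\mathbb{R}^m$ collect the hub variables. There are no constraints, and the costs of hub $i$ and worker $j$ are
\begin{equation}\label{eq:costs}
f_i=\frac1\Lambda\Big(\frac z2x_i^2-\sqrt\gamma\,b_ix_i\Big),\qquad
f_j=\frac12x_j^2-\frac1{2\Lambda}x_{\mathcal{H}}^TG_jx_{\mathcal{H}} .
\end{equation}
Let $\Omega_0$ be the event $\|G\|<2+s$. Let $R=\varphi(G)$, where $\varphi(t)=1/\max\{z-t,s\}$. On $\Omega_0$ we have $R=(zI-G)^{-1}$.

\begin{lemma}\label{le:valid}
For $M\ge C$, on the event $\Omega_0$, the costs (\ref{eq:costs}) satisfy Assumption~\ref{as:class}, and $x^\star_{\mathcal{H}}=\sqrt\gamma\,Rb$.
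\end{lemma}
\begin{IEEEproof}
The Hessian of $f$ has diagonal blocks $(zI-G)/\Lambda$ and $I$, so its spectrum lies in $[s/\Lambda,1]=[\gamma,1]$. The local gradients are $1$-Lipschitz, because $z\le\Lambda$ and $\|G_j\|\le\|G\|/d+2\sqrt{2/m}\le1$. The formula for $x^\star_{\mathcal{H}}$ is the optimality condition. Finally, $f(0)-f(x^\star)=\gamma\,b^TRb/(2\Lambda)\le\gamma/(2s\Lambda)\le1$.
\end{IEEEproof}

\begin{lemma}\label{le:meas}
There are absolute constants $\alpha\in(0,1/4)$ and $c_1,C_1>0$ with the following property. If $m\ge C_1$, $m^{-\alpha}\le\gamma\le1/4$ and $r\le m^{1+\alpha}$, then the output $\hat x$ of any $r$-measurement algorithm on $\mathbb{S}^m$ satisfies
\[
\Pr\Big(\|\hat x-Rb\|\ge c_1\exp(-C_1\sqrt\gamma\;r/m)\Big)\ge\frac9{10} .
\]
\end{lemma}

The proof is in Section~\ref{ap:meas}. The next assumption gives the range of parameters in which the lemmas can be combined.

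\begin{assumption}\label{as:range}
For a sufficiently small absolute constant $c_0>0$,
\[
M^{-c_0}\le\gamma\le1/4,\qquad\exp(-M^{c_0})\le\varepsilon\le c_0\gamma .
\]
\end{assumption}

For given $\gamma\le1/4$ and $\varepsilon\le c_0\gamma$, this holds once $M$ exceeds a fixed polynomial in $1/\gamma$ and $\log(1/\varepsilon)$. It also implies $M^{c_0}\ge\log(1/c_0)$, so that $M$ is large when $c_0$ is small.

\begin{theorem}\label{th:bits}
Let Assumption~\ref{as:range} hold. On the complete bipartite graph with $m$ hubs and $d$ workers, every $\varepsilon$-accurate protocol transmits in expectation at least
\[
c\,|\mathcal{E}|\,\gamma^{-1/2}\,\log M\,\log(1/\varepsilon)
\]
bits on some unconstrained quadratic problem that satisfies Assumption~\ref{as:class}.
\end{theorem}
\begin{IEEEproof}
Let $c_2=1/(16C_1)$ and $B=\lfloor c_2\,md\,\gamma^{-1/2}\log_2d\,\log(1/\varepsilon)\rfloor$, and note that $|\mathcal{E}|=md$. Suppose that the expected number of bits is at most $B/6$ on every such problem. Stop the protocol after $B$ bits, and extend its rules arbitrarily to costs outside the class. By Markov's inequality, it still succeeds with probability at least $1/2$ on each problem (\ref{eq:costs}) for which $\Omega_0$ holds.

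Draw the costs (\ref{eq:costs}) at random. The initial knowledge of the hubs does not depend on the draw, since $\nabla f_j(0)=0$ for all workers. Their messages and outputs are thus functions of the seed and the workers' bits. The cost of worker $j$ is a function of $(Y,w_j)$. After padding, we obtain a $B$-bit board protocol with output $\hat x_{\mathcal{H}}/\sqrt\gamma$. By Lemma~\ref{le:valid}, this output is within $\varepsilon/\sqrt\gamma\le\sqrt\varepsilon$ of $Rb$ with probability at least $\frac12\Pr(\Omega_0)$.

Apply Lemma~\ref{le:sim} with $H=m^2$. Since $d\ge H^{40}$, we have $\log_2(d/H^{20})\ge\frac12\log_2d$. For small $c_0$ it follows that
\[
r\le4c_2\,m\gamma^{-1/2}\log(1/\varepsilon)+2\le m^{1+\alpha}\le N,\qquad\gamma\ge m^{-\alpha} .
\]
The resulting $r$-measurement algorithm has error at most $\sqrt\varepsilon$ with probability at least $\frac12\Pr(\Omega_0)-10/H$, which exceeds $1/10$ by (\ref{eq:edge}). By Lemma~\ref{le:meas}, its error is at least
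\[
c_1e^{-2C_1/m}\,\varepsilon^{4C_1c_2}\ge c_1e^{-2}\varepsilon^{1/4}>\sqrt\varepsilon
\]
with probability at least $9/10$, where the last inequality uses $\varepsilon\le c_0$. This is a contradiction.
\end{IEEEproof}

Under Assumption~\ref{as:range}, (\ref{eq:upper}) gives $n_0=O(\log M)$ and $k_0=O(\gamma^{-1/2}\log(1/\varepsilon))$. Algorithm~4 of \cite{pu} transmits at most $6n_0k_0|\mathcal{E}|$ bits on every graph, so Theorem~\ref{th:bits} is tight up to an absolute constant.

\subsection{Optimal number of iterations}
Let $K(M,\gamma,\varepsilon,n)$ be the least $k$ such that every connected graph with $M$ nodes admits an $\varepsilon$-accurate $n$-bit algorithm with $k$ iterations.

\begin{theorem}\label{th:iter}
If Assumption~\ref{as:range} holds, then for every integer $n\ge1$,
\[
K(M,\gamma,\varepsilon,n)=\Theta\left(\frac1{\sqrt\gamma}\Big(1+\frac{\log M}n\Big)\log\frac1\varepsilon\right),
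\]
with absolute constants.
\end{theorem}
\begin{IEEEproof}
Each exchange of the $n_0$-bit algorithm in (\ref{eq:upper}) can be carried out in $\lceil n_0/n\rceil$ iterations with $n$ bits. Hence $K\le2\lceil n_0/n\rceil k_0$. Theorem~\ref{th:bits} gives $6nK\ge c\gamma^{-1/2}\log M\log(1/\varepsilon)$.

It remains to show $K\ge c\gamma^{-1/2}\log(1/\varepsilon)$, for which we use the classical chain argument \cite{nesterov,scaman}. Let $q=(1-\sqrt\gamma)/(1+\sqrt\gamma)$ and $\sigma=\pm1$. On a path, take
\[
f_1=\frac{(x_1-\sigma)^2}{2(1+q)^2},\qquad f_i=\frac{(x_i-qx_{i-1})^2}{2(1+q)^2},\quad i\ge2 .
\]
The bidiagonal matrix with entries $1$ and $-q$ has its singular values in $[1-q,1+q]$. Therefore Assumption~\ref{as:class} holds, and $x^\star_i=\sigma q^{i-1}$. Initially only nodes $1$ and $2$ know $\sigma$, so after $K$ iterations the output of node $2K+3$ does not depend on it. Success for both signs requires $2K+3>M$ or $q^{2K+2}\le\varepsilon$. Since $\log(1/q)\le3\sqrt\gamma$, either case gives the claim under Assumption~\ref{as:range}.
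\end{IEEEproof}

\begin{corollary}
Fix $\gamma\le1/4$, $\kappa\in(0,1)$ and $p\ge0$, and let $M$ be sufficiently large in terms of these numbers. Suppose that on every connected graph with $M$ nodes, some $n$-bit algorithm satisfies $\Pr(\|x^k-x^\star\|\le M^p\kappa^k)\ge2/3$ for every $k$ and every problem satisfying Assumption~\ref{as:class}. Then $n\ge c\,\gamma^{-1/2}\log(1/\kappa)\log M$.
\end{corollary}
\begin{IEEEproof}
Take $k=\lceil\log^2M\rceil$ and $\varepsilon=M^p\kappa^k$. For large $M$, Assumption~\ref{as:range} holds and $\log(1/\varepsilon)\ge\frac k2\log(1/\kappa)$. Insert this in the lower bound of Theorem~\ref{th:iter} and cancel $k$.
\end{IEEEproof}

\begin{remark}
These are worst-case results for the class of \cite{pu}. The hubs have degree of order $M$, and the workers' Hessians may have negative eigenvalues, of size $O(m^{-1/2})$. We make no claim that $\log M$ bits are needed on graphs of bounded degree, for convex local costs, or at accuracies below $\exp(-M^{c_0})$. The constants have not been optimized.
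\end{remark}

\section{Appendix}

\subsection{Proof of Lemma~\ref{le:sim}}\label{ap:sim}
\begin{IEEEproof}
The measurement algorithm can draw the seed of the protocol itself, so we fix the seed. Put
\[
\beta=H^{-3},\qquad\eta=H^{-2},\qquad J=H^8,\qquad T=H^{11} .
\]
Numerical inequalities below hold for $H_0$ large. We will use that a ball of radius $2d$ has volume at most $(4d)^N\le e^{H^2}$.

Fix $Y$ and a string $\pi$ of at most $B$ bits. The inputs $(w_1,\dots,w_d)$ whose transcript starts with $\pi$ form a product set $A_1\times\dots\times A_d$. Let $\rho_\pi=\prod_j\mu(A_j)$. Strings with $\rho_\pi=0$ occur with probability zero and are ignored. Let $\mu_j$ be $\mu$ conditioned on $A_j$, let $p_\pi$ be the density of $\mu_1*\dots*\mu_d$, and define
\[
\Phi_\pi(u)=\sum_{j=1}^d\big(1-|\hat\mu_j(u)|^2\big) .
\]
All these objects depend on $Y$. Appending a bit changes only one $\mu_j$, and so changes $\Phi_\pi(u)$ by at most $1$.

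Along the transcript we build a list $u_1,u_2,\dots$ with span $V$, starting from $V=\{0\}$. At the empty string and after each bit, we repeat the following as long as possible: append the first $u$, in a fixed enumeration of $\mathbb{Q}^N$, with $\dist(u,V)>\beta$ and $\Phi_\pi(u)<T$. When no such $u$ is left, continuity gives
\begin{equation}\label{eq:saturated}
\Phi_\pi(u)\ge T\quad\text{whenever }\dist(u,V)>\beta .
\end{equation}

\emph{Step 1: The list is short.} Let $\zeta$ be a normal variable with any mean and standard deviation at least $\beta/\sqrt{2N}$. Its density is unimodal, so the density of $\zeta$ modulo the period of the cosine is at most $1+\sqrt N/(1.7\beta)\le H^{7/2}$. On the period centred at zero, $1-\cos t\ge t^2/5$. Hence
\begin{equation}\label{eq:omega}
\E\exp\Big(-\frac dT(1-\cos\zeta)\Big)\le4H^{7/2}\sqrt{T/d}=\frac{4H^9}{\sqrt d}=:\omega .
\end{equation}

Nothing is appended at the empty string. Otherwise, for some $\|u\|>\beta$ and $\theta=\arg\hat\mu(u)$, we would have $\E_\mu[1-\cos(\langle u,w\rangle-\theta)]=1-|\hat\mu(u)|\le T/d$. Jensen's inequality and (\ref{eq:omega}) would then give $e^{-1}\le2\omega$, which is false.

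For the moment, keep $Y$ fixed and draw the inputs from the product law $\mu^{\otimes d}$. When $u_l$ is appended, put $\theta_{jl}=\arg\hat\mu_j(u_l)$, using the current $\mu_j$, and
\[
\Xi_l=\sum_{j=1}^d\big(1-\cos(\langle u_l,w_j\rangle-\theta_{jl})\big) .
\]
Given the current string, the summands are independent, lie in $[0,2]$, and have total mean $\sum_j(1-|\hat\mu_j(u_l)|)<T$. Since $e^{t/2}\le1+t$ on $[0,2]$, we get $\E e^{\Xi_l/2}\le e^T$. So $\Xi_l>4T$ has conditional probability at most $e^{-T}$.

Next, fix a complete transcript whose list has at least $r$ entries. This fixes all $u_l$ and $\theta_{jl}$. Under $\mathsf{N}(0,I/(2N))$, the variable $\langle u_l,w\rangle$ given $\langle u_1,w\rangle,\dots,\langle u_{l-1},w\rangle$ is normal with standard deviation at least $\beta/\sqrt{2N}$. Applying (\ref{eq:omega}) $dr$ times, and then Markov's inequality and (\ref{eq:r}), we obtain
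\[
\mu^{\otimes d}\Big(\sum_{l\le r}\Xi_l\le4Tr\Big)\le2^d(e^4\omega)^{dr}\le2^d\Big(\frac{H^{20}}d\Big)^{dr/2}\le2^{-B-d} .
\]
There are at most $2^B$ transcripts. Thus the list has $r$ or more entries with probability at most $re^{-T}+2^{-d}$. By the same count, the complete transcript has $\rho_\pi<2^{-B-d}$ with probability at most $2^{-d}$.

We now return to the true law (\ref{eq:Y}). With respect to $dY\otimes\mu^{\otimes d}$ it has density $\phi(Y-\sum_jw_j)\le1$, where $\phi$ is the standard Gaussian density. Also $\Pr(\|Y\|>2d)\le N/d^2$. Integrating the previous bounds over $\|Y\|\le2d$ shows that
\begin{equation}\label{eq:typical}
\|Y\|\le2d,\qquad\text{the list has fewer than $r$ entries},\qquad\rho_\pi\ge2^{-B-d}\ \text{ for all prefixes }\pi,
\end{equation}
except with probability $N/d^2+e^{H^2}(re^{-T}+2^{1-d})\le\eta$.

\emph{Step 2: The density of the sum is flat orthogonally to the list.} Suppose that $\rho_\pi\ge2^{-B-d}$, and that $V$ is a subspace with $\Phi_\pi(u)\ge T-1$ whenever $\dist(u,V)>\beta$. We claim that for every $v\perp V$ with $\|v\|\le H^2$,
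\begin{equation}\label{eq:flat}
\int\big((1-\eta)p_\pi(y)-p_\pi(y+v)\big)_+\,dy\le e^{-H^3} .
\end{equation}

At least $d/2\ge J$ players have $\mu(A_j)\ge2^{-2B/d-2}\ge d^{-N}$, where the last inequality uses $r\le N$. For these players the density of $\mu_j$ is at most $e^{2H^2}$, and so is its squared $L^2$ norm. Form $J$ groups by placing one such player in each group and assigning all other players independently and uniformly. If $\dist(u,V)>\beta$, the expected product of $|\hat\mu_j(u)|^2$ over the randomly assigned members of a given group is
\[
\prod_j\Big(1-\frac{1-|\hat\mu_j(u)|^2}J\Big)\le\exp\Big(-\frac{T-1-J}J\Big)\le e^{2-H^3},
\]
where $j$ runs over the $d-J$ randomly assigned players. Let $p_I$ be the density of the sum over group $I$. Let $p_I^{\mathrm{hi}}$ be the function obtained by restricting $\hat p_I$ to $\{\dist(u,V)>\beta\}$. By Plancherel's theorem, some assignment satisfies
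\[
\sum_I\|p_I^{\mathrm{hi}}\|_{L^2}^2\le Je^{2-H^3+2H^2} .
\]
We fix this assignment.

Take a fixed Schwartz function $\chi$ on $\mathbb{R}$ with $\hat\chi=1$ on $[-1,1]$, and put $\psi(t)=H^{-1}[\chi(t/H)-\chi((t-1)/H)]$. Then $\|\psi\|_{L^1}\le C/H$, and $\hat\psi(\tau)=1-e^{\mathrm{i}\tau}$ for $|\tau|\le1/H$. Consider
\[
F(y)=p_I(y)-p_I(y-v)-\int\psi(t)\,p_I(y-tv)\,dt .
\]
If $\dist(u,V)\le\beta$, then $|\langle u,v\rangle|\le1/H$ and $\hat F(u)=0$. Elsewhere $|\hat F|\le3|\hat p_I|$. The difference $p_I-p_I(\cdot-v)$ is supported in the ball of radius $2d$. The Cauchy--Schwarz inequality on that ball gives
\[
\|p_I-p_I(\cdot-v)\|_{L^1}\le C/H+3e^{H^2/2}\|p_I^{\mathrm{hi}}\|_{L^2}\le1 .
\]

Consequently $q_I(y)=\min\{p_I(y),p_I(y+v)\}$ has mass at least $1/2$, and $p_I\ge\frac12(q_I+q_I(\cdot-v))$. In other words, with probability at least $1/2$, the sum over group $I$ contains an independent summand that is uniform on $\{0,v\}$. The groups are independent. So $p_\pi$ is the law of $X+Zv$, where, given $(X,K)$, the variable $Z$ is binomial with parameters $K$ and $1/2$, and $\Pr(K<J/4)\le e^{-J/8}$ by Hoeffding's inequality.

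Let $K\ge J/4$. For $i\le(\frac12+\frac\eta8)K$, the ratio of the binomial probabilities at $i+1$ and $i$ is $(K-i)/(i+1)\ge1-\eta$. The remaining values of $i$ have probability at most $e^{-K\eta^2/32}$. The left side of (\ref{eq:flat}) is therefore at most $e^{-J/8}+e^{-H^4/128}\le e^{-H^3}$.

\emph{Step 3: The unlisted part of $g$ remains Gaussian.} For $l=1,\dots,r+1$, let $\pi_l$ be the string at which $u_l$ is appended, or the complete transcript if there is no $u_l$. Put $\Theta_l=(Y,\pi_l)$. Let $a_1,\dots,a_r$ be the Gram--Schmidt vectors of the list, continued by a fixed rule to an orthonormal family if the list ends early. Then $\Theta_l$ determines the earlier $\Theta_i$ and all $a_i$ with $i\le l$.

Fix $l$, and let $V=\operatorname{span}\{a_1,\dots,a_{l-1}\}$. We have $\Phi_{\pi_l}(u)\ge T-1$ whenever $\dist(u,V)>\beta$. If $u_l$ exists, this follows from (\ref{eq:saturated}) one bit earlier, since $\pi_l$ is not empty. Otherwise it follows from (\ref{eq:saturated}) at the end. For each $Y$, the possible values $\pi$ of $\pi_l$ partition the inputs, so $\sum_\pi\rho_\pi=1$.

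Replace the component $g_\perp$ of $g$ in $V^\perp$ by a fresh standard Gaussian, and write the result as $g-v$ with $v\in V^\perp$. Let $\phi_\perp$ be the standard Gaussian density on $V^\perp$. The tuple $(Y,\pi_l,g,v)$ has density
\[
\rho_\pi\,\phi(g)\,\phi_\perp(g_\perp-v)\;p_\pi(Y-g) .
\]
The involution $(g,v)\mapsto(g-v,-v)$ preserves volume and the factor $\phi(g)\phi_\perp(g_\perp-v)\le1$. So $(Y,\pi_l,g-v,-v)$ has the same density, with $p_\pi(Y-g+v)$ as the last factor.

We integrate the positive part of the difference of these two densities. The region where $\|Y\|>2d$, or $\rho_\pi<2^{-B-d}$, or $\|v\|>H^2$, contributes at most $\eta+2N/H^4\le2\eta$, by (\ref{eq:typical}) and $\E\|v\|^2\le2N$. On the remaining region we apply (\ref{eq:flat}) to the integral over $g$, and get a contribution of at most $\eta+e^{2H^2}e^{-H^3}\le2\eta$. Hence
\begin{equation}\label{eq:resample}
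\text{the laws of $(\Theta_l,g)$ and $(\Theta_l,g-v)$ are within total variation distance $4\eta$.}
\end{equation}

\emph{Step 4: The measurement algorithm.} Write $\xi_l=\langle a_l,g\rangle$. For $l=1,\dots,r+1$, the algorithm uses its own randomness to draw $\Theta_l$ from the conditional law that it has in the protocol, given $(\Theta_{l-1},\xi_1,\dots,\xi_{l-1})$. If $l\le r$, it then measures $\xi_l$. If $\pi_{r+1}$ is a complete transcript, it returns the corresponding output of the protocol. Otherwise it returns an arbitrary value.

Let $\delta_l$ be the total variation distance between the laws of $(\Theta_l,\xi_1,\dots,\xi_{l-1})$ in the protocol and in the algorithm, so that $\delta_1=0$. In the algorithm, the conditional law of $g$ given this tuple is exactly the resampled law of Step~3. By (\ref{eq:resample}), the two laws of $(\Theta_l,g)$ are within $\delta_l+4\eta$. Both processes draw $\Theta_{l+1}$ from the same kernel given $(\Theta_l,\xi_1,\dots,\xi_l)$, so $\delta_{l+1}\le\delta_l+4\eta$.

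The two laws of $(\Theta_{r+1},g)$ are thus within $4(r+1)\eta$. By (\ref{eq:typical}), the string $\pi_{r+1}$ is complete in the protocol except with probability $\eta$. Since $r\le H$, the total error is at most $10/H$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:meas}}\label{ap:meas}
\begin{IEEEproof}
We write $\Ot(t)$ for a quantity of norm at most $Cm^{C\alpha}t$, where $C$ does not depend on $\alpha$. We take $\alpha$ sufficiently small and then $m$ sufficiently large. Since $1/s=\Ot(1)$, the matrices $R$ and $R^2$ have norm $\Ot(1)$ and are $\Ot(1)$-Lipschitz functions of $G$ in the Frobenius norm. On $\Omega_0$, the derivative with respect to $G$ in the direction $Z$ is $\partial_ZR=RZR$. By orthogonal invariance, $\E R^p=q_pI$ for scalars $q_1,q_2>0$. Put $x=Rb$, and fix the seed of the algorithm.

Let $\theta\le1/16$ be a positive absolute constant, chosen in Step~2, and let $\ell=\lfloor\theta m\rfloor$. We divide the measurements into $k=\lceil r/\ell\rceil=O(m^\alpha)$ stages, and add $\ell$ further measurements at the start of each stage. Let $\E_j$, $\Var_j$ and $\Pr_j$ refer to conditioning on all answers of the first $j$ stages. Let $U_j\subseteq\mathbb{S}^m$ be the orthogonal complement of the directions measured so far. Then $G=\bar G_j+W_j$, where $\bar G_j$ is known and $\sqrt{m/2}\,W_j$ is conditionally standard Gaussian on $U_j$. Define
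\begin{gather*}
y_j=\E_jx,\qquad e_j=x-y_j,\qquad v_j=\E_j\|e_j\|^2,\\
a_j=\max\{\|Zy_j\|:Z\in U_j,\ \|Z\|_F=1\},\qquad
\lambda_j^2=a_j^2+v_j+\varrho,\qquad\varrho=\exp(-m^{1/3}) .
\end{gather*}
With $Z$ and $A$ running over orthonormal bases of $U_j$ and $U_j^\perp$, respectively, put
\[
\cS_j(X)=\frac2m\sum_ZZXZ,\qquad P_j=\frac2m\sum_AA^2,\qquad S_j=\cS_j(I)=\Big(1+\frac1m\Big)I-P_j .
\]
The last equality is (\ref{eq:basis}). We have $0\preceq S_j\preceq2I$, $\dim U_j^\perp=\Ot(m)$ and $\tr P_j=\Ot(1)$.

The added measurements of stage $j+1$ are the $\ell$ leading right singular vectors of the map $Z\mapsto Zy_j$ on $U_j$. The squared singular values of this map sum to $\frac m2y_j^TS_jy_j$. Therefore
\begin{equation}\label{eq:a}
a_{j+1}\le\big(y_j^TS_jy_j/\theta\big)^{1/2}+\|y_{j+1}-y_j\| .
\end{equation}

Call stage $j$ \emph{regular} if $\|\bar G_j\|_F^2\le m^{4\alpha}$ and $\Pr_j(\Omega_0^c)\le e^{-\sqrt m}$. We have $\E\|\bar G_j\|_F^2=\frac2m\E\dim U_j^\perp=O(m^\alpha)$. By (\ref{eq:edge}) and Markov's inequality, stage $0$ is regular, and all stages are regular with probability $1-O(m^{-2\alpha})$.

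Below we use identities that hold on $\Omega_0$. Their defects outside $\Omega_0$ are at most $m^C(1+\|G\|_F)$. At a regular stage, the Cauchy--Schwarz inequality bounds the conditional expectations of these defects by $\varrho/m$. They are absorbed in the error terms, because $\varrho\le\min\{\lambda_j,\lambda_j^2\}$.

\emph{Step 1: Estimates at a regular stage.} We drop the index $j$, except on $\E_j$ and $\Var_j$. Put $h=b-(zI-\bar G)y$. We show that
\begin{align}
\Var_jF(x)&=\Ot(\lambda^2/m)\quad\text{for every $1$-Lipschitz }F:\mathbb{R}^m\to\mathbb{R},\label{eq:conc}\\
h&=-q_1Sy+\Ot(m^{-1/2})\lambda,\label{eq:h}\\
v&=q_2\,y^TSy+\Ot(m^{-1/2})\lambda^2 .\label{eq:v}
\end{align}
For $Z\in U$ with $\|Z\|_F=1$, we have $\|\partial_Zx\|=\|RZx\|\le(a+\|e\|)/s$ on $\Omega_0$. So (\ref{eq:conc}) follows from (\ref{eq:gauss}).

For the other two estimates, let $X=R^p-q_pI$ with $p\in\{1,2\}$. We first prove that, in conditional root mean square,
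\begin{equation}\label{eq:three}
\|\cS(X)\|=\Ot(m^{-1/2}),\qquad\|\cS(X)y\|=\Ot(m^{-1/2})\,a,\qquad y^T\cS(X)y=\Ot(m^{-1/2})\,a^2 .
\end{equation}
Obtain $G'$ from $G$ by replacing $\bar G$ with a fresh Gaussian component on $U^\perp$. Conditionally on the answers, $G'$ has the unconditional law of $G$. By regularity, $\E_j\|G-G'\|_F^2=\Ot(1)$. Write $X=X'+\Delta$, where $X'$ is $X$ evaluated at $G'$. Then $\|\Delta\|_F=\Ot(1)$ in root mean square. The matrix $X'$ has mean zero. Applying (\ref{eq:gauss}) to each entry gives, for fixed matrices $K_1$ and $K_2$,
\begin{equation}\label{eq:entry}
\E_j\|K_1X'K_2\|_F^2=\Ot(1/m)\,\|K_1\|_F^2\,\|K_2\|_F^2 .
\end{equation}

By (\ref{eq:basis}),
\[
\cS(X)=\frac{\tr X}mI+\frac Xm-\frac2m\sum_AAX'A-\frac2m\sum_AA\Delta A .
\]
The first three terms are $\Ot(m^{-1/2})$, by (\ref{eq:entry}) and $|\tr\Delta|\le\sqrt m\|\Delta\|_F$. For unit vectors $u$ and $u'$, the Cauchy--Schwarz inequality and (\ref{eq:basis}) give
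\[
\Big|\sum_Au^TA\Delta Au'\Big|\le\sqrt{\dim U^\perp}\,\Big(\sum_A\|\Delta Au'\|^2\Big)^{1/2}\le\sqrt{\dim U^\perp}\,\|\Delta\|_F .
\]
This proves the first bound in (\ref{eq:three}).

For the other two bounds, use a basis of $U$ made of right singular vectors of $Z\mapsto Zy$. At most $m$ of the vectors $t_i=Z_iy$ are non-zero. They are orthogonal and have norm at most $a$. We have
\[
\cS(X)y=\frac2m\sum_{i\le m}Z_iXt_i,\qquad y^T\cS(X)y=\frac2m\sum_{i\le m}t_i^TXt_i .
\]
The terms with $X'$ are bounded by (\ref{eq:entry}). Those with $\Delta$ are bounded using $\sum_i\|\Delta t_i\|\le\sqrt m\,a\|\Delta\|_F$. This proves (\ref{eq:three}).

On $\Omega_0$ we have $(zI-G)e=h+Wy$. Take conditional expectations and integrate by parts. Up to absorbed terms,
\[
h=-\E_j[We]=-\E_j[\cS(R)x] .
\]
Substituting $\cS(R)=q_1S+\cS(R-q_1I)$ and $x=y+e$, and using (\ref{eq:three}), gives (\ref{eq:h}).

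On $\Omega_0$ we also have $e=R(h+Wy)$ and $\partial_Z(Re)=RZRe+R^2Zx$. Up to absorbed terms, a second integration by parts gives
\begin{align*}
v&=h^T\E_j[Re]+y^T\E_j[WRe]\\
&=h^T\E_j[Re]+y^T\E_j\big[\cS(R)Re+\cS(R^2)x\big]\\
&=(h+q_1Sy)^T\E_j[Re]+q_2\,y^TSy+\Ot(m^{-1/2})\lambda^2 .
\end{align*}
The last line uses $x=y+e$, the symmetry of $\cS(X)$, and (\ref{eq:three}). Since $\E_j[Re]=\Ot(\lambda)$, (\ref{eq:h}) now yields (\ref{eq:v}).

\emph{Step 2: The initial stage.} Here $y_0=q_1b$, $a_0=q_1$, $v_0=q_2-q_1^2$ and $S_0=(1+1/m)I$. Equations (\ref{eq:h}) and (\ref{eq:v}) become
\[
1-zq_1+q_1^2=\Ot(m^{-1/2}),\qquad q_2(1-q_1^2)=q_1^2+\Ot(m^{-1/2}) .
\]
Since $z\le10$, the first equation gives $q_1\ge1/11$. The second then gives $q_1<1$. The first equation also reads $(1-q_1)^2=2sq_1+\Ot(m^{-1/2})$, so $(1-q_1)^2\le3s$. Hence $q_2\ge c/\sqrt s$ and $v_0=q_2q_1^2+\Ot(m^{-1/2})\ge c$. In particular, there is an absolute constant $C_0$, independent of $\theta$, with
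\[
8/q_2\le t:=C_0\sqrt\gamma .
\]
We set $\theta=\min\{1/16,1/(6C_0)\}$.

\emph{Step 3: One stage reduces the variance by a factor of at most $e^{2t}$.} Call stage $j$ \emph{admissible} if it is regular, $v_j\ge e^{-2tj}v_0$ and $\lambda_j^2\le m^\alpha v_j$. Stage $0$ is admissible. At an admissible stage, $v_j\ge c\exp(-Cm^\alpha)\ge\varrho$, and (\ref{eq:v}) gives $y_j^TS_jy_j\le Cv_j$.

Let stage $j$ be admissible, and put $D=y_{j+1}-y_j$. By (\ref{eq:conc}) and Jensen's inequality, $\E_j[DD^T]\preceq\Ot(v_j/m)I$. Applying (\ref{eq:conc}) to $F(x)=\|x-y_j\|$ gives $\E_j\big|\|e_j\|^2-v_j\big|=\Ot(m^{-1/2})v_j$. Moreover, $\E_{j+1}\|e_j\|^2=v_{j+1}+\|D\|^2$ and $\|S_jy_j\|^2\le Cv_j$. By Markov's inequality, with conditional probability $1-\Ot(m^{-1/4})$,
\begin{equation}\label{eq:fresh}
\max\Big\{\big|v_{j+1}+\|D\|^2-v_j\big|,\ \ D^TP_jD,\ \ |D^TS_jy_j|\Big\}\le m^{-1/4}v_j .
\end{equation}

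Suppose that (\ref{eq:fresh}) holds and that stage $j+1$ is regular. We show that stage $j+1$ is admissible. By (\ref{eq:a}), $\lambda_{j+1}^2\le Cv_j$. The matrix $Q=S_j-S_{j+1}$ satisfies $0\preceq Q\preceq S_j$ and $\|Q\|\le\tr Q\le4\theta\le1/4$, because a stage has at most $2\ell$ measurements. Using $I\preceq S_j+P_j$ and (\ref{eq:fresh}),
\begin{align*}
\|D\|^2-2m^{-1/4}v_j&\le D^TS_jy_{j+1}=D^TS_{j+1}y_{j+1}+D^TQD+D^TQy_j\\
&\le\tfrac34\|D\|^2+\|S_{j+1}y_{j+1}\|^2+\|Qy_j\|^2\\
&\le\tfrac34\|D\|^2+2\,y_{j+1}^TS_{j+1}y_{j+1}+4\theta\,y_j^TS_jy_j .
\end{align*}
We apply (\ref{eq:v}) at both stages and use (\ref{eq:fresh}) once more. This gives
\[
v_j-v_{j+1}\le t\,v_{j+1}+2\theta t\,v_j+Cm^{-1/4}v_j\le t\,v_{j+1}+3\theta t\,v_j,
\]
where the last step uses $\gamma\ge m^{-\alpha}$. Since $3\theta t\le1/4$ and $6\theta\le1$,
\[
v_{j+1}\ge\frac{1-3\theta t}{1+t}\,v_j\ge e^{-2t}v_j .
\]
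Also $\lambda_{j+1}^2\le Ce^{2t}v_{j+1}\le m^\alpha v_{j+1}$. Thus stage $j+1$ is admissible.

\emph{Step 4: Conclusion.} By a union bound, stage $k$ is admissible with probability $1-O(m^{-2\alpha})-\Ot(m^{-1/4})$. At that stage the output $\hat x$ is known, so $\E_k\|x-\hat x\|^2\ge v_k$. By (\ref{eq:conc}), $\Var_k\|x-\hat x\|=\Ot(v_k/m)$. Chebyshev's inequality then gives, with conditional probability $1-\Ot(1/m)$,
\[
\|x-\hat x\|\ge\tfrac12\sqrt{v_k}\ge c\,e^{-tk} .
\]
Finally, $tk\le C_0\sqrt\gamma\,(1+2r/(\theta m))$, and the total failure probability is below $1/10$ for large $m$.
\end{IEEEproof}

\end{document}
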